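# Where do non-trivial savings run out?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio and Tan showed that several classes of Boolean functions can be learned exactly in time $2^{n-\sigma}$ with *savings* $\sigma=\omega(\log n)$. We determine how far two of their results can be pushed, and conditionally rule out an extension that they proposed.

1. We first observe that polynomial-size monotone circuits cannot be learned with non-trivial savings if subexponentially secure one-way functions exist.

2. Next we prove an unconditional lower bound for learning by Nečiporuk's method. Consider all functions whose Nečiporuk sum is at most $s$ for every partition of the variables, where $n^{1+\varepsilon}\le s\le n^{2-\varepsilon}$. No learner for this class has savings above $(1+o(1))n^2/s$. A randomized algorithm with membership and equivalence queries achieves $(1/2-o(1))n^2/s$, roughly the square of the previous savings. The algorithm applies to full-basis formulas. The lower bound concerns the method, and not formulas themselves.

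3. Our most involved result finds the threshold for arbitrary functions of $k$ halfspaces over $\{0,1\}^n$: they can be learned exactly in time $2^{o(n)}$ **if and only if $k=o(n)$**. The algorithm is deterministic and uses only equivalence queries. Servedio and Tan obtained savings about $n/k$ for $k=o(n/\log n)$, and the best subsequent bounds, in the easier PAC model, reach $k=o(n/\log\log n)$.

## 1 Introduction

Every Boolean function can be learned by writing down its truth table. Servedio and Tan [ST17] asked when a learner can do noticeably better, and found that the answer is "often." They learned full-basis formulas of size $n^{1.99}$ with savings $n^{0.004}$, and arbitrary functions of $k=o(n/\log n)$ linear threshold functions (LTFs, or halfspaces) with savings about $n/(k+2)$. They asked whether monotone circuits could be added to the list.

Their paper proves no limits on savings. It therefore leaves open which of these parameters belong to the problems and which belong to the algorithms.

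**This work: Finding the ceiling.** We look for examples that no learner can handle, and then for algorithms that reach those examples. For Nečiporuk's method, the savings of [ST17] can be squared, after which at most a factor of $2+o(1)$ remains. For halfspaces, $n/\log n$ is not a threshold at all. Savings $(1-o(1))n$ are possible until the combining function has an exponentially long truth table.

**A quick example.** The learner of [ST17] uses one fact about a formula $f$ of size $n^{1.99}$. For any partition of the variables into blocks, the logarithms of the numbers of subfunctions on the blocks add up to $O(n^{1.99})$.

Let $A$ be a BCH code of distance greater than $n^{0.01}$, and let $f$ be *any* function that vanishes outside $A$. On a block of $m\le n^{0.01}$ variables, each subfunction has at most one satisfying assignment, so there are at most $2^m+1$ subfunctions. A partition has fewer than $n^{0.99}$ larger blocks, and each contributes at most $n$ to the sum. Thus $f$ satisfies all the inequalities. Yet it holds $2^{n-O(n^{0.01}\log n)}$ arbitrary bits, which a learner must recover. Section 3 removes the logarithm and gives a matching algorithm.

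**Relation to previous work: functions of halfspaces.** Karchmer [Kar24] obtained linear savings for circuits with $n^{0.99}$ threshold gates, using membership queries. Alman, Patel and Servedio [APS26] PAC learn functions of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$, which is faster than our algorithm for very small $k$.

The closest work is by Esfandiari and Hajiaghayi [EH27]. They expand a function into exponentials $e^{\mathrm{i}w\cdot x}$ and call the least total coefficient mass its *phase weight*. They give a randomized agnostic PAC learner that takes time $2^{o(n)}$ when this weight is $2^{o(n)}$. By counting the joint magnitude patterns of $k$ linear forms, they bound the weight of a product of $k$ halfspaces by
$$2^{O(k\log(2n/k)+k\log\log n)}.$$
This covers $k=o(n/\log\log n)$ and is vacuous for $k=\Omega(n)$. We use their framework and add two things: a counting argument that removes the second term, and a deterministic learner that withstands adversarial counterexamples.

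### 1.1 Our techniques and results

All our lower bounds come from placing many independent bits inside a class. Section 2.1 does this for monotone circuits, by putting a pseudorandom function on the middle layer of the cube (Theorem 1).

Section 3 constructs large sets all of whose subsets satisfy Nečiporuk's inequalities. We match the resulting lower bounds by fingerprinting subcubes, which avoids the expensive preprocessing in [ST17] (Theorem 2). This improves the savings for all six models in their Corollary 4.5.

Section 4 learns functions of $k$ halfspaces in time $2^{O(n/\log\log(4n/k))}$ (Theorem 3). Here the lower bound of $\Omega(2^k)$ queries is elementary, and the work lies in showing that it gives the true threshold. The main step shows that $k$ linear forms have only $(2n/k)^{O(k)}$ magnitude patterns on the cube. Its proof uses a correlation inequality for Gaussian measures on the integer lattice.

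## 2 Preliminaries

**The learning model.** We use exact learning, as in [ST17]. An *equivalence query* presents a hypothesis circuit $h$. If $h$ equals the target $f$, the learner has finished. Otherwise it receives an adversarially chosen $x$ with $h(x)\ne f(x)$. A *membership query* returns $f(x)$ at a point of the learner's choice.

Our lower bounds allow both kinds of queries and apply to randomized learners with success probability $2/3$. As in [CFPS26], our running times include one evaluation of the hypothesis per query, on a random-access machine. Time $2^{n-\sigma}$ means savings $\sigma$, which is *non-trivial* if $\sigma=\omega(\log n)$. Logarithms are binary and $n$ is sufficiently large.

**Free families.** Let $A\subseteq\{0,1\}^n$. A family $(f_z)_{z\in\{0,1\}^A}$ is *free on $A$* if $f_z(x)=z_x$ for $x\in A$, and each other value $f_z(x)$ depends on at most one coordinate of $z$.

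**A cryptographic assumption.** Only Theorem 1 and part 3 of Theorem 2 rely on the following assumption, which is the usual one in the theory of natural proofs [RR97].

> **Assumption P.** For some constant $c$ and all large $n$, there is a distribution on $n$-input circuits of size $n^c$ whose truth tables no circuit of size $2^{n^2}$ distinguishes from uniform with advantage $1/6$.

It follows from one-way functions secure against circuits of subexponential size [GGM86, HILL99]. **Assumption P′** asks for formulas of depth $c\log n$ instead of circuits. It follows from subexponential hardness of the decisional Diffie–Hellman problem [NR04].

The first part of the next lemma is a version of the standard VC-dimension bound [MT92].

**Lemma 2.1.** *Let $(f_z)$ be free on $A$.*

1. *A learner for a class containing every $f_z$ needs at least $|A|/3$ queries.*
2. *Under Assumption P, suppose a class contains $f_z$ whenever $z$ is the restriction to $A$ of one of the pseudorandom functions. Then a learner for it running in time $2^{O(n)}$ needs at least $|A|/4$ queries.*

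*Proof.* Choose $z$ uniformly and expose its coordinates as needed. A membership query exposes at most one. On an equivalence query, expose new coordinates one at a time until the hypothesis is wrong at the point just exposed, and return that point. If the coordinates run out, answer in any legal way.

Each query exposes at most two coordinates in expectation, and the learner cannot finish until all are exposed. By Markov's inequality, it finishes within $Q$ queries with probability at most $2Q/|A|$. This proves part 1.

For part 2, a randomized circuit of size $2^{O(n)}$ that is given $z$ can simulate this interaction. Let it accept if the learner finishes within its time bound and $Q$ queries. It accepts pseudorandom $z$ with probability at least $2/3$, so $2Q/|A|\ge 2/3-1/6$. □

### 2.1 A first simple limit: monotone circuits

Section 5 of [ST17] asks for non-trivial learners for polynomial-size monotone circuits and for monotone formulas of sublinear depth. Berkowitz's slice construction [Ber82] gives a conditional negative answer. Slices have served similar purposes in work on compression [CKK+15], and cryptographic hardness of learning monotone functions is studied in [DLM+09]. We claim no new technique here.

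**Theorem 1.** *Under Assumption P there is a constant $C$ such that every $2^{O(n)}$-time learner for monotone circuits of size $n^C$ makes $\Omega(2^n/\sqrt n)$ queries. Hence its savings are at most $\frac12\log n+O(1)$. Under Assumption P′, the same holds for monotone formulas of depth $C\log n$.*

*Proof.* Let $A$ be the layer of Hamming weight $t=\lfloor n/2\rfloor$. Let $f_z$ equal $z$ on $A$, zero below $A$, and one above it.

Suppose a circuit $g$ computes $z$ on $A$. Push its negations to the inputs, and replace each $\neg x_i$ by the test that at least $t$ of the other variables are one. The resulting monotone circuit $g^+$ agrees with $g$ on $A$, and
$$f_z=[\,|x|\ge t+1\,]\vee\bigl([\,|x|\ge t\,]\wedge g^+\bigr).$$
These threshold tests have monotone formulas of depth $O(\log n)$ [Val84]. Apply part 2 of Lemma 2.1. □

## 3 The limit of learning via Nečiporuk's method

For $S\subseteq[n]$, an *$S$-subcube* is obtained by fixing all variables outside $S$. Let $\mathrm{Num}(f,S)$ be the number of distinct functions on $\{0,1\}^S$ that $f$ induces on these subcubes. Define
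$$\mathcal N(s)=\Bigl\{f:\sum_i\log\mathrm{Num}(f,S_i)\le s\text{ for every partition }(S_i)\text{ of }[n]\Bigr\}.$$
Define $\mathcal N'(s)$ in the same way, with summands $\sqrt{\log\mathrm{Num}(f,S_i)}$.

Nečiporuk's inequalities (see [Juk12] and [ST17, Section 4.1]) give the following containments for devices of size $L$.

| Model | Contained in |
|---|---|
| Full-basis binary formulas | $\mathcal N(O(L))$ |
| Branching programs, switching networks | $\mathcal N(O(L\log n))$ |
| Switching-and-rectifier networks, nondeterministic branching programs, span programs over $\mathbb F_2$ | $\mathcal N'(O(L))$ |

A learner whose analysis uses only these inequalities learns the whole of $\mathcal N$ or $\mathcal N'$. This remains true if it uses many partitions or chooses them adaptively.

### 3.1 Large sets whose subsets have few subfunctions

We use twice that at most $2^{mq}+1$ functions on $m$ variables have $q$ or fewer satisfying assignments.

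**Lemma 3.1.** *For every integer $q\ge\log n$ there is a set $A$ of at least $2^{n-n/(q+1)-1}$ points such that every $f$ vanishing outside $A$ satisfies*
$$\log\mathrm{Num}(f,S)\le(q+3)|S|\qquad\text{for all nonempty }S\subseteq[n].$$

*Proof.* Put each point in $A$ independently with probability $p=2^{-n/(q+1)}$. By Chebyshev's inequality, $|A|\ge p2^{n-1}$ with probability at least $1/2$.

Fix $S$ of size $m\ge1$. Call an $S$-subcube *crowded* if it contains more than $q$ points of $A$. The $2^{n-m}$ subcubes are crowded independently, each with probability at most
$$(2^mp)^{q+1}=2^{m(q+1)-n}.$$
Their number $X$ therefore has mean at most $2^{mq}$. Apply the Chernoff bound $\Pr[X\ge u]\le2^{-u}$, valid for $u\ge6\,\mathbb E X$, with $u=6\cdot2^{mq}\ge6n$. A union bound over $S$ shows that some $A$ of the required size has at most $6\cdot2^{q|S|}$ crowded $S$-subcubes for every nonempty $S$.

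If $f$ vanishes outside this $A$, counting the two kinds of subcube separately gives
$$\mathrm{Num}(f,S)\le6\cdot2^{mq}+2^{mq}+1\le2^{m(q+3)}.\qquad\square$$

The next construction loses a constant factor in our application. In return, it also handles $\mathcal N'$, and membership in $A$ is easy to test.

**Lemma 3.2.** *Let $r\ge2$ and let $m\le n$ be a positive integer. There is a linear code $A\subseteq\mathbb F_2^n$ of codimension at most*
$$m+\frac{m\log(2n)}{\lfloor\log r\rfloor}+1$$
*such that every $f$ vanishing outside $A$ satisfies $\log\mathrm{Num}(f,S)\le r|S|$ whenever $1\le|S|\le m$.*

*Proof.* Put $j=\lfloor\log r\rfloor$ and $t=m+\lfloor m\log(2n)/j\rfloor+1$. Let $A$ be the kernel of a uniformly random $t\times n$ matrix.

If some $m$ columns have rank at most $m-j$, then $j$ of them lie in the span of their predecessors among these columns. For a fixed set of columns, this has probability at most $2^m2^{-(t-m)j}$. Since $(2n)^m2^{-(t-m)j}<1$, some matrix has no such set.

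For that matrix, every subcube of dimension at most $m$ contains at most $2^{j-1}\le r/2$ codewords. Hence $\mathrm{Num}(f,S)\le2^{r|S|/2}+1\le2^{r|S|}$. □

### 3.2 A matching learner via fingerprints

Lemma 4.4 of [ST17] needs the *product* of $|S|$ and $\log\mathrm{Num}(f,S)$ to be less than $n$. The next lemma needs only an additive condition. It views $f$ as a matrix with few distinct rows, the setting studied in [GRS93].

**Lemma 3.3.** *Suppose we are given at most $n$ sets of $m$ variables, one of which satisfies $\mathrm{Num}(f,S)\le2^{n-2m}$. Then $f$ can be learned with membership and equivalence queries in time $\mathrm{poly}(n)\,2^{n-m/2}$, with probability at least $1-2^{-n}$.*

*Proof.* Try the sets in turn, abandoning each when it exceeds the time bound below. Consider the promised set $S$.

Choose $\lceil3n2^{m/2}\rceil$ independent uniform points of $\{0,1\}^S$. Query $f$ at these points in every $S$-subcube, and call the answers the subcube's *fingerprint*. Two subfunctions that differ on more than $2^{m/2}$ points have the same fingerprint with probability at most $e^{-3n}$. There are at most $4^n$ pairs, so with probability at least $1-2^{-n}$ this never happens.

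Sort the subcubes by fingerprint. For each fingerprint, query one representative subcube completely. This takes at most $2^{n-2m}2^m$ queries. The first hypothesis answers on each subcube by looking in its representative's table, so it errs on at most $2^{n-m}2^{m/2}$ points. Equivalence queries find these points, and each is added to a table of exceptions in polynomial time. □

### 3.3 The optimal savings

**Theorem 2.** *Fix $\varepsilon>0$, and consider randomized learners with membership and equivalence queries.*

1. *Let $n^{1+\varepsilon}\le s\le n^{2-\varepsilon}$. Every learner for $\mathcal N(s)$ makes at least*
$$2^{\,n-(1+o(1))n^2/s}$$
*queries, and some function in $\mathcal N(s)$ requires circuits of this size. The class can be learned in time*
$$2^{\,n-(1/2-o(1))n^2/s}.$$

2. *Let $n^{1+\varepsilon}\le s\le n^{3/2-\varepsilon}$. The best savings for $\mathcal N'(s)$, in either time or queries, are $\Theta(n^{3/2}/s)$.*

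3. *Under Assumption P, there is a constant $C$ such that the savings in time remain $O(n^2/s)$ and $O(n^{3/2}/s)$, respectively, when the target is also promised to have a circuit of size $n^C$.*

*Proof.* For the lower bound in part 1, take $q=\lfloor s/n\rfloor-3$ in Lemma 3.1. All functions vanishing outside $A$ lie in $\mathcal N(s)$, and
$$|A|\ge2^{n-n^2/(s-3n)-1}.$$
Lemma 2.1 gives the query bound. By counting, one of these $2^{|A|}$ functions needs $\Omega(|A|/n)$ gates.

For the upper bound, put $m=\lfloor n^2/(s+3n)\rfloor$ and take $\lfloor n/m\rfloor$ disjoint blocks of size $m$. One of them has
$$\log\mathrm{Num}(f,S)\le\frac{sm}{n-m}\le n-2m,$$
because $sm\le n^2-3nm$. Apply Lemma 3.3.

For the upper bound in part 2, use $m=\lfloor n^{3/2}/(4s)\rfloor\le n/4$. Some block has $\sqrt{\log\mathrm{Num}(f,S)}\le sm/(n-m)\le\sqrt n/3$, so Lemma 3.3 applies again.

For the lower bound, apply Lemma 3.2 with $r=s/n$ and $m=\lceil\sqrt n/r\rceil$. The codimension is $O(m)$ because $r\ge n^\varepsilon$. A function vanishing outside the code satisfies $\sqrt{\log\mathrm{Num}(f,S)}\le r|S|$ for every nonempty $S$. This follows from the lemma if $|S|\le m$, and from $\mathrm{Num}(f,S)\le2^n$ otherwise. All these functions therefore lie in $\mathcal N'(s)$, and Lemma 2.1 applies.

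For part 3, the same argument with $m=\lceil n/r\rceil$ gives a code of codimension $O(n^2/s)$ that works for $\mathcal N(s)$. For either code, the conjunction of its indicator with a pseudorandom function has polynomial size. Apply part 2 of Lemma 2.1. □

For formulas of size $L$, the condition in [ST17, Lemma 4.4] confines the savings to about $n/\sqrt L$. Theorem 2 gives $\Omega(n^2/L)$. At the sizes $n^{1.99}$ and $n^{1.49}$ considered there, it gives savings $\widetilde\Omega(n^{0.01})$ for all six models in the table, and Nečiporuk's inequalities alone cannot improve the exponent $0.01$. The circuit lower bound in part 1 also limits *compression* of $\mathcal N(s)$, whatever the running time.

## 4 Beyond $n/\log n$: The threshold for functions of halfspaces

In this section targets take values in $\{-1,1\}$. Following [EH27], the *phase weight* $\|F\|$ of $F:\{0,1\}^n\to\mathbb C$ is the infimum of the total variation of a complex measure $\mu$ such that
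$$F(x)=\int e^{\mathrm{i}w\cdot x}\,d\mu(w)\qquad\text{for all }x\in\{0,1\}^n.$$
Phase weight is subadditive and submultiplicative.

Let $\Lambda(u)=\max(0,1-|u|)$. This is the characteristic function of a probability distribution, the one with the Fejér density. Consequently, $\Lambda$ applied to any affine form has phase weight at most one.

Section 4.1 counts magnitude patterns, Section 4.2 deduces a bound on phase weight, and Section 4.3 gives the learner.

### 4.1 Linear forms have few magnitude patterns

Let $\ell_1,\dots,\ell_k$ be real linear forms on $\mathbb R^d$. A vector $J\in\mathbb Z^k$ is a *pattern* if some $x\in\{0,1\}^d$ satisfies
$$2^{J_i}\le|\ell_i(x)|<2^{J_i+1}\qquad(i=1,\dots,k).$$

**Lemma 4.1.** *For $1\le k\le d$, the number of patterns is at most $\bigl(C\frac dk\log\frac{2d}k\bigr)^k$, where $C$ is an absolute constant.*

Forms with weights $1,2,4,\dots$ on disjoint blocks already have $\lfloor d/k\rfloor^k$ patterns. The case $k=1$ is essentially Goemans's lemma on geometrically decreasing subset sums (see [Rad92]).

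Put $\alpha=k/d$, and give a set $E\subseteq\mathbb Z^d$ the mass $\nu(E)=\sum_{y\in E}e^{-\alpha\|y\|_2^2}$. For $a\in\mathbb R^k$ define
$$Z(a)=\sum_{y\in\mathbb Z^d}\exp\Bigl(-\alpha\|y\|_2^2-\sum_i4^{-a_i}\ell_i(y)^2\Bigr),\qquad\Psi(a)=\ln Z(a).$$
The function $\Psi$ is nondecreasing in each coordinate. The term $y=0$ and a comparison with a Gaussian integral give
$$0\le\Psi(a)\le P:=d\ln\bigl(1+\sqrt{\pi/\alpha}\bigr)=O\bigl(d\log(2d/k)\bigr).\tag{1}$$

We will round each pattern upward to one of a few vectors, increasing $\Psi$ only slightly. We then show that few patterns round to the same vector. The first step rests on an inequality of Regev and Stephens-Davidowitz [RS17]. We include its short proof, by the doubling trick of [Gin70].

**Claim 4.2.** *The increase in $\Psi$ caused by raising one coordinate is nondecreasing in each other coordinate.*

*Proof.* Write $\lambda_i=4^{-a_i}$ and $Q(y)=\alpha\|y\|_2^2+\sum_i\lambda_i\ell_i(y)^2$. Let $y,y'$ be independent with law $e^{-Q(y)}/Z$ on $\mathbb Z^d$, and put $g=\ell_i\ell_j$. Then
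$$\frac{\partial^2\ln Z}{\partial\lambda_i\,\partial\lambda_j}=\operatorname{Cov}\bigl(\ell_i(y)^2,\ell_j(y)^2\bigr)=\tfrac12\,\mathbb E\bigl[g(y+y')\,g(y-y')\bigr].$$
The map $(y,y')\mapsto(u,v)=(y+y',y-y')$ is a bijection onto the pairs of integer vectors with $u\equiv v\pmod2$. Also $Q(y)+Q(y')=(Q(u)+Q(v))/2$. The last expression is therefore
$$\frac1{2Z^2}\sum_{c\in\{0,1\}^d}\Bigl(\sum_{u\equiv c\ (\mathrm{mod}\ 2)}g(u)e^{-Q(u)/2}\Bigr)^2\ge0.$$
Each $\lambda_i$ decreases with $a_i$, so $\partial^2\Psi/\partial a_i\partial a_j\ge0$ for $i\ne j$. □

**Claim 4.3.** *Let $\mathrm{Box}(a)=\{y\in\mathbb Z^d:|\ell_i(y)|\le2^{a_i-1}\text{ for all }i\}$. Then $\nu(\mathrm{Box}(a))\ge7^{-k}Z(a)$.*

*Proof.* Put $L(y)=(\ell_i(y)/2^{a_i-1})_{i\le k}$ and $\Lambda_k(u)=\prod_i\Lambda(u_i)$. Define
$$\psi(c)=\sum_ye^{-\alpha\|y\|_2^2}\Lambda_k(L(y)-c).$$
Write $\Lambda_k(u)=\mathbb E\,e^{\mathrm{i}\xi\cdot u}$ for a random vector $\xi$. Then
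$$\psi(c)=\mathbb E\Bigl[e^{-\mathrm{i}\xi\cdot c}\sum_ye^{-\alpha\|y\|_2^2}e^{\mathrm{i}\xi\cdot L(y)}\Bigr].$$
By Poisson summation the inner sum is a sum of Gaussians, and so is positive. It follows that $\psi(c)\le\psi(0)\le\nu(\mathrm{Box}(a))$.

The translates of $\Lambda_k$ by $c\in\mathbb Z^k$ sum to one. Wherever $\Lambda_k(u-c)\ne0$, we have $|u_i|\ge\max(0,|c_i|-1)$. Since $Z(a)=\sum_ye^{-\alpha\|y\|_2^2}e^{-\|L(y)\|_2^2/4}$, we obtain
$$Z(a)\le\psi(0)\Bigl(3+2\sum_{j\ge1}e^{-j^2/4}\Bigr)^k\le(3+2\sqrt\pi)^k\,\nu(\mathrm{Box}(a)).\qquad\square$$

*Proof of Lemma 4.1.* Fix an integer $\omega$ at least as large as every entry of every pattern.

**First stage: Round the patterns.** Given a pattern $J$, define $b_1,\dots,b_k$ in order. Put
$$\Psi_i(t)=\Psi(b_1,\dots,b_{i-1},t,\omega,\dots,\omega),\qquad m_i=\lfloor\Psi_i(J_i)\rfloor,$$
and let $b_i$ be the largest integer $t\le\omega$ with $\lfloor\Psi_i(t)\rfloor=m_i$. In particular $b_i\ge J_i$.

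The sequence $(m_i)$ determines $b$. It is nonincreasing, because $\Psi_{i+1}(J_{i+1})\le\Psi_{i+1}(\omega)=\Psi_i(b_i)$. By (1), the number of possible vectors $b$ is at most
$$\binom{\lfloor P\rfloor+k}{k}\le\bigl(e(1+P/k)\bigr)^k.\tag{2}$$
Now change $J$ into $b$ one coordinate at a time, from first to last. Claim 4.2 gives
$$\Psi(b)-\Psi(J)\le\sum_i\bigl(\Psi_i(b_i)-\Psi_i(J_i)\bigr)\le k.\tag{3}$$

**Second stage: Count the patterns that round to a given $b$.** For each such $J$, choose a point $x\in\{0,1\}^d$ with pattern $J$, and put $E_J=x+\mathrm{Box}(J)$. The box is symmetric about zero and $\alpha\|x\|_2^2\le k$. Hence Claim 4.3 and (3) give
$$\begin{aligned}\nu(E_J)&=e^{-\alpha\|x\|_2^2}\sum_{y\in\mathrm{Box}(J)}e^{-\alpha\|y\|_2^2}\cosh(2\alpha\,x\cdot y)\\&\ge e^{-k}\,\nu(\mathrm{Box}(J))\ \ge\ (7e^2)^{-k}Z(b).\end{aligned}$$

Every $z\in E_J$ satisfies $\frac12\,2^{J_i}\le|\ell_i(z)|<\frac52\,2^{J_i}$ for all $i$. This has two consequences. First, a given $z$ lies in at most $3^k$ of the sets $E_J$. Second, $4^{-b_i}\ell_i(z)^2\le7$ for all $i$, so the union of these sets has mass at most $e^{7k}Z(b)$.

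Comparing masses, at most $3^ke^{7k}(7e^2)^k$ patterns round to $b$. Multiplying by (2) proves the lemma. □

### 4.2 From patterns to phase weight

An *LTF decision tree* tests an arbitrary halfspace at each node. Any function of $k$ halfspaces has such a tree of depth $k$. So does any circuit of $k$ threshold gates, by evaluating its gates in order.

**Lemma 4.4.** *If $f$ has an LTF decision tree of depth $k$, where $1\le k\le n$, then $\|f\|\le2^{O(k\log(2n/k))}$.*

*Proof.* The function $f$ is a signed sum of at most $2^k$ indicators of leaves. Each leaf is an intersection of $k$ halfspaces, after padding short paths with trivial tests. Write these halfspaces as $\ell_i(x,1)>0$, with linear forms on $\mathbb R^{n+1}$ that are nonzero at all Boolean points $(x,1)$.

Let $\tau(u)=\Lambda(2u-2)+\frac12\Lambda(2u-3)$. This function equals $2u-1$ on $[1/2,1]$, equals $2-u$ on $[1,2]$, and vanishes elsewhere. Thus $\sum_{j\in\mathbb Z}\tau(u/2^j)$ is the indicator of $u>0$, and the indicator of the leaf is
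$$\sum_{a\in\mathbb Z^k}\ \prod_{i=1}^k\tau\bigl(\ell_i(x,1)/2^{a_i}\bigr).$$
Each product has phase weight at most $(3/2)^k$. It vanishes on the whole cube unless $a\in J+\{0,1\}^k$ for some pattern $J$. Apply Lemma 4.1 with $d=n+1$. □

### 4.3 Elimination against adversarial counterexamples

The algorithm of Blum, Kalai and Wasserman [BKW03] subtracts examples that agree on a block of coordinates, and repeats until nothing is left. It was extended to arbitrary distributions in [KMV08], and to real frequencies in [EH27], whose block lengths we use. Those analyses rely on independent samples.

We use a potential function instead: the sum of the signs of all the zero vectors produced so far. The hypothesis is chosen so that a counterexample can never increase this sum. On the other hand, small phase weight forces the sum to become positive.

**Lemma 4.5.** *Let $W\ge2$ and $1\le R\le n$ be integers, and let $H_R=\sum_{j=1}^R1/j$. A deterministic algorithm using only equivalence queries learns every $f$ with $\|f\|\le W$ in time*
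$$\mathrm{poly}(n)\cdot2^{O(n/H_R)}\cdot W^{O(4^R)}.$$

*Proof.* Partition $[n]$ into blocks $I_0,\dots,I_{R-1}$, possibly empty, with $|I_j|\le\lceil n/((j+1)H_R)\rceil$. Set
$$K_0=W,\qquad L_j=4K_j^3,\qquad K_{j+1}=K_jL_j,\qquad B=\lceil2^{n/H_R+R}\rceil,\qquad T=BK_R.$$
The recurrence gives $K_R=W^{O(4^R)}$.

**The data structure.** An *item* is a pair $(z,\sigma)\in\mathbb Z^n\times\{-1,1\}$. Items have levels $0,\dots,R$ and are counted with multiplicity. For $j<R$, the level-$j$ items are kept in lists, one for each value of $z$ on $I_j$. Each list is cut into consecutive *groups* of $L_j$ items, the last of which may be incomplete.

To insert a labeled example $(x,y)$, create the level-zero item $(x,y)$. Then, for $j=0,\dots,R-1$, process each level-$j$ item $(z,\sigma)$ created by this insertion as follows.

1. Append it to its list.
2. For each item $(z',\sigma')$ in its group that was created by an *earlier* insertion, create the level-$(j+1)$ item $(z-z',\sigma\sigma')$.

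By induction, one insertion creates at most $K_j$ items at level $j$, and their vectors vanish on $I_0,\dots,I_{j-1}$. Entries lie in $\{0,1\}$ at level zero and in $[-2^{j-1},2^{j-1}]$ at level $j\ge1$. Level $j$ therefore has at most $2^{(j+1)|I_j|}\le B$ lists.

**The hypothesis.** Let $\Phi$ be the sum of the signs of the level-$R$ items. Every new item above level zero has exactly one parent from the current insertion. Its sign is therefore $y$ times a sign that does not depend on $y$. The vectors and groups do not depend on $y$ either.

It follows that inserting $(x,y)$ changes $\Phi$ by $y\,p(x)$, where $p(x)$ can be computed by inserting $(x,1)$ and undoing the insertion. The hypothesis outputs $1$ if $p(x)\ge0$, and $-1$ otherwise. The learner inserts each counterexample with its correct label. Every counterexample has $y\,p(x)\le0$, so at all times
$$\Phi\le0.\tag{4}$$

**The number of counterexamples.** Suppose the learner has inserted $T$ counterexamples $(x_t,y_t)$. Since $\sum_ty_tf(x_t)=T$ and $\|f\|\le W$, some $w\in\mathbb R^n$ satisfies
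$$\Bigl|\sum_ty_te^{\mathrm{i}w\cdot x_t}\Bigr|\ge T/W.$$
Fix this $w$. Let $S_j$ be the sum of $\sigma e^{\mathrm{i}w\cdot z}$ over level $j$, and let $S_G$ be the same sum over a group $G$. Level $j$ contains at most $U_j:=TL_0\cdots L_{j-1}$ items. We have $|S_0|\ge U_0/K_0$, and we claim that for $j<R$,
$$|S_j|\ge U_j/K_j\quad\Longrightarrow\quad\operatorname{Re}S_{j+1}\ge U_{j+1}/K_{j+1}.\tag{5}$$

Level $j$ has at most $U_j/L_j+B\le2U_j/L_j$ groups, since $U_j\ge T\ge BL_j$. By Cauchy–Schwarz,
$$\sum_G|S_G|^2\ge\frac{L_j|S_j|^2}{2U_j}\ge2K_jU_j.$$
Expand each $|S_G|^2$ as a sum over ordered pairs of items. In total, at most $K_jU_j$ pairs have both members from the same insertion, including the diagonal pairs. Each remaining unordered pair created exactly one item at level $j+1$, and contributes twice the real part of that item's term. Hence
$$\sum_G|S_G|^2\le K_jU_j+2\operatorname{Re}S_{j+1}.$$
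Together these inequalities give
$$\operatorname{Re}S_{j+1}\ge\frac{K_jU_j}2=\frac{U_{j+1}}{8K_j^2}\ge\frac{U_{j+1}}{K_{j+1}},$$
which proves (5).

All level-$R$ vectors are zero, so $\Phi=S_R>0$. This contradicts (4), and so there are fewer than $T$ counterexamples.

Each insertion or evaluation takes time $\mathrm{poly}(n,K_R)$. Writing out the hypothesis as a circuit at every query takes total time $\mathrm{poly}(n,T)$, which is within the stated bound. □

### 4.4 The threshold

**Theorem 3.** *Let $1\le k\le n$.*

1. *LTF decision trees of depth $k$ over $\{0,1\}^n$, with arbitrary real weights, can be learned deterministically from equivalence queries in time*
$$2^{O(n/\log\log(4n/k))}.$$
2. *Every learner for arbitrary functions of $k$ halfspaces needs at least $2^k/3$ membership and equivalence queries.*

*Consequently, each of these two classes is exactly learnable in time $2^{o(n)}$ if and only if $k=o(n)$. Moreover, for every $\varepsilon>0$ there is $c>0$ such that savings $(1-\varepsilon)n$ are achievable for all $k\le cn$.*

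*Proof.* By Lemma 4.4 we can take $W=2^a$ for a positive integer $a=O(k\log(2n/k))$. If $a>n/16$, then $k=\Omega(n)$ and memorization meets the bound.

Otherwise apply Lemma 4.5 with $R=\lfloor\frac14\log(n/a)\rfloor\ge1$. Then $4^Ra\le\sqrt{na}$ and $H_R=\Omega(\log\log(n/a))$. Since $n/a=\Omega(\sqrt{n/k})$, part 1 follows.

For part 2, every function of $x_1,\dots,x_k$ is a function of $k$ halfspaces. These functions form a free family on the $2^k$ points whose other coordinates are zero. Apply Lemma 2.1. □

## 5 Conclusion

We have found the savings available from Nečiporuk's inequalities up to a constant factor, and the number of halfspaces at which subexponential learning ends. Three questions remain.

- Theorem 3 gives linear savings for $k\le cn$ and excludes non-trivial savings for $k\ge n-O(\log n)$. Our constant $c$ is small. What happens at $k=0.99n$?

- Can full-basis formulas of size $n^{1.99}$ be learned with savings $n^{0.02}$? By Theorem 2, such a learner must use more than Nečiporuk's inequalities.

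- We have proved no limit for the $\mathsf{AC}^0$-based classes of [ST17]. Polynomial-size depth-three circuits admit linear savings [CFPS26]. Does a standard assumption exclude linear savings for Parity-of-$\mathsf{AC}^0$ at some constant depth?
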